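# Counting Neighbourhood Aggregators with a Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) summarize the messages arriving at a node with a few aggregation functions. Corso *et al.* showed that $n$ continuous aggregators are necessary to tell apart all multisets of $n$ real numbers. Their argument rests on the Borsuk–Ulam theorem, and later ones rest on invariance of domain or of dimension. We give a complete proof, about one page long, from the Stone–Weierstrass theorem and calculus. Any $m$ discriminating aggregators yield a map of the $n$-cube whose derivative has rank at most $m$, while integration by parts shows that its Jacobian determinant has integral one. The proof uses no fixed points, triangulations, coverings, degree theory or null sets.

## 1 Introduction

The expressive power of a GNN layer depends on how much of a neighbourhood survives aggregation. For countable features and bounded neighbourhoods, one suitably chosen sum loses nothing [1]. For real features, Corso *et al.* [2] proved that the number of continuous aggregators must be at least the size of the neighbourhood. This is the main theorem behind their Principal Neighbourhood Aggregation architecture.

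However, the short proofs of this bound leave its difficulty to a citation. Corso *et al.* apply the Borsuk–Ulam theorem. Wagstaff *et al.* [3], who earlier treated sum aggregators, quote the fact that $\mathbb{R}^n$ has no continuous injection into a Euclidean space of lower dimension. The versions for vector features [4, 5, 6] quote invariance of domain or of dimension. The difficulty is real: a continuous injection $\mathbb{R}^n\to\mathbb{R}^{n-1}$, applied to sorted tuples, would give $n-1$ discriminating aggregators. Every proof of the bound therefore also proves Brouwer's invariance of dimension [7].

The shortest self-contained account of that theorem known to us is the four-page one by Müger [8], based on the cubical Sperner lemma. Closer to our work is the proof of invariance of domain by Kulpa [9], also presented by Tao [10]. In Tao's version, polynomial approximation and a measure argument reduce the problem to Brouwer's fixed-point theorem. That theorem has, in turn, well-known calculus proofs [11, 12, 13, 14], which play a vanishing Jacobian against an integral determined by boundary values.

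We borrow the polynomial approximation from the first of these analytic arguments and the Jacobian integral from the second. We also borrow, from dimension theory, the idea of separating each pair of opposite faces of a cube [15]; Ivanov [16] develops a related discrete method using products of cochains. Our contribution is to join these ideas directly, so that the intermediate theorems are no longer needed. We are not aware of an earlier appearance of this shortcut, although its ingredients are classical.

## 2 Counting aggregators by rank

We begin with the bound and the approximation theorem used to prove it. We then state an integral identity on the cube, and finally describe the map that connects the two.

### 2.1 Continuous aggregators

Fix $n\geq 1$. As in [2], we identify the multisets of $n$ reals with the points of

$$S=\{y\in\mathbb{R}^n : y_1\leq y_2\leq\dots\leq y_n\},$$

and call any continuous function $S\to\mathbb{R}$ an *aggregator*. No differentiability or special form, such as a sum, is assumed. A family of aggregators is *discriminating* if any two distinct multisets receive different values from at least one of its members.

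**Theorem 1** (Aggregator lower bound [2]). *If $g_1,\dots,g_m$ is a discriminating family of aggregators on multisets of $n$ reals, then $m\geq n$.*

Beyond elementary analysis and linear algebra, we quote only the following result [17, Theorem 7.32].

**Stone–Weierstrass theorem.** *Let $K$ be a compact metric space and let $f_1,\dots,f_m:K\to\mathbb{R}$ be continuous functions that together separate the points of $K$. Then every continuous function $K\to\mathbb{R}$ is a uniform limit of real polynomials in $f_1,\dots,f_m$, constant terms allowed.*

This theorem says nothing about how large $m$ must be. Its usual proof needs only finite subcovers and polynomial approximation of $|t|$, and is the same for a Cantor set as for a cube.

### 2.2 Face-preserving maps

Let $Q=[0,1]^n$. We call a map $u:\mathbb{R}^n\to\mathbb{R}^n$ *face-preserving* if, for every $i$,

$$u_i(x)=x_i\qquad\text{whenever } x\in Q \text{ and } x_i\in\{0,1\}.$$

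We write $Du=(\partial_j u_i)_{i,j}$ for its Jacobian matrix.

**Proposition 1** (Unit Jacobian integral). *Every face-preserving $C^2$ map $u$ satisfies $\int_Q\det Du=1$.*

Appendix A contains the proof of Theorem 1, and Appendix B that of Proposition 1. The proposition is a variant of the classical identity behind [11, 12, 13, 14], and we prove it from scratch. For $n=1$ it is the fundamental theorem of calculus.

### 2.3 Combined construction

If the aggregators and a decoder inverting them were differentiable, the chain rule would factor the $n\times n$ identity matrix through $\mathbb{R}^m$, giving $m\geq n$ at once. For continuous aggregators, we replace the identity with a map built from three parts.

**Polynomial decoder $P$.** The aggregators separate points, so polynomials in them recover the input approximately.

**Polynomial encoder $q$.** The recovery remains accurate when the aggregators are themselves replaced by nearby polynomials.

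**Smooth rounding $s$.** A step function sends values near $0$ or $1$ to exactly $0$ or $1$. With $\mathrm{ReLU}(t)=\max(t,0)$, we take

$$s(t)=\mathrm{ReLU}\big(1-\mathrm{ReLU}(2-3t)^3\big)^3. \tag{1}$$

This function is $C^2$ because $t\mapsto\mathrm{ReLU}(t)^3$ is. It equals $0$ for $t\leq 1/3$ and $1$ for $t\geq 2/3$.

The composite

$$\mathbb{R}^n\xrightarrow{\ q\ }\mathbb{R}^m\xrightarrow{\ P\ }\mathbb{R}^n\xrightarrow{\ s\text{ in each coordinate}\ }\mathbb{R}^n$$

is face-preserving. By Proposition 1 its derivative is invertible somewhere, and the chain rule argument applies at that point.

## 3 Results and discussion

To compare proofs fairly, we count the work inside the topological theorems they cite.

| Route | What a complete proof contains |
|---|---|
| Antipodal [2] | A proof of the Borsuk–Ulam theorem, which also implies Brouwer's fixed-point theorem |
| Combinatorial [8] | A triangulation of the cube and its adjacency lemma, the cubical Sperner lemma, a passage to the limit, an intersection theorem for separating sets, and a construction of separating sets with empty intersection |
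| Analytic [9, 10], with a calculus proof of Brouwer's theorem | A Jacobian identity, a smoothing and retraction argument for fixed points, Tietze extension, polynomial approximation, a null-set lemma, and a perturbation argument |
| This work | A Jacobian identity, polynomial approximation, and the function in Equation 1 |

The analytic route goes from Jacobians to fixed points, from fixed points to the existence of preimages, and from there to the size of an image. Our proof never needs to show that a map attains a value. The Jacobian vanishes for $m<n$ simply because the map passes through $\mathbb{R}^m$, so the argument ends as soon as the integral is known.

The rounding step also makes the integral easy to evaluate. Each component is constant on its own pair of faces, so every boundary term in Appendix B is zero. We need no surface integrals, orientations, change of variables or inverse function theorem.

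## 4 Conclusion

We have proved the lower bound of Corso *et al.* for arbitrary continuous aggregators and every neighbourhood size. The same page of argument proves invariance of dimension. After approximation and rounding, the obstruction is that a product of an $n\times m$ and an $m\times n$ matrix cannot be invertible when $m<n$.

## Broader Impact

This work makes a known limitation of GNNs checkable by readers with no background in algebraic topology. The bound concerns exact discrimination of all multisets, and a particular learning task may need far fewer aggregators.

## A Proof for Theorem 1 (Aggregator lower bound)

*If $g_1,\dots,g_m$ is a discriminating family of aggregators on multisets of $n$ reals, then $m\geq n$.*

*Proof.* For $x\in Q$, the tuple $(x_1+1,\dots,x_n+n)$ is sorted. Hence

$$f(x)=(g_1,\dots,g_m)(x_1+1,\dots,x_n+n)$$

defines a continuous injection $f:Q\to\mathbb{R}^m$.

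The components of $f$ separate the points of $Q$. Approximating each coordinate $x_i$ by Stone–Weierstrass, we obtain a polynomial map $P:\mathbb{R}^m\to\mathbb{R}^n$ with

$$\max_{x\in Q}\|P(f(x))-x\|_\infty<\tfrac13 .$$

The coordinates also separate the points of $Q$, so $f$ is a uniform limit of polynomial maps. Since $P$ is uniformly continuous on bounded sets, a polynomial map $q:\mathbb{R}^n\to\mathbb{R}^m$ close enough to $f$ on $Q$ still satisfies

$$\max_{x\in Q}\|P(q(x))-x\|_\infty<\tfrac13 . \tag{2}$$

With $s$ as in Equation 1, define a $C^2$ map $u:\mathbb{R}^n\to\mathbb{R}^n$ by

$$u_i(x)=s\big(P_i(q(x))\big).$$

Let $x\in Q$. If $x_i=0$, then Equation 2 gives $P_i(q(x))<1/3$, so $u_i(x)=0$. If $x_i=1$, it gives $P_i(q(x))>2/3$, so $u_i(x)=1$. Thus $u$ is face-preserving.

By Proposition 1, $\det Du(x)\neq0$ for some $x\in Q$. By the chain rule, $Du(x)$ has the $m\times n$ matrix $Dq(x)$ as a factor. Therefore

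$$n=\operatorname{rank}Du(x)\leq\operatorname{rank}Dq(x)\leq m. \qquad\square$$

*Note: vector features need no new argument.* For multisets of $n$ vectors in $\mathbb{R}^d$, send $(x_1,\dots,x_n)\in([0,1]^d)^n$ to the multiset with elements $x_i+2i\,e_1$, where $e_1$ is the first basis vector. These elements lie in disjoint cubes, so discriminating aggregators give a continuous injection $[0,1]^{nd}\to\mathbb{R}^m$. The proof above then yields the known bound $m\geq nd$ [4, 5].

## B Proof for Proposition 1 (Unit Jacobian integral)

*Every face-preserving $C^2$ map $u$ satisfies $\int_Q\det Du=1$.*

*Proof.* Fix $k$, and let $v$ be obtained from $u$ by replacing the component $u_k$ with $x_k$. Then $v$ is again $C^2$ and face-preserving. It suffices to show that $\int_Q\det Du=\int_Q\det Dv$, because making this replacement for $k=1,\dots,n$ turns $u$ into the identity, whose Jacobian determinant has integral $1$.

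Let $w=u_k-x_k$ and, for each permutation $\pi$ of $\{1,\dots,n\}$, put

$$F_\pi=w\prod_{i\neq k}\partial_{\pi(i)}u_i .$$

By the product rule,

$$\partial_{\pi(k)}F_\pi=(\partial_{\pi(k)}w)\prod_{i\neq k}\partial_{\pi(i)}u_i\;+\;\sum_{j\neq k}w\,\big(\partial_{\pi(k)}\partial_{\pi(j)}u_j\big)\prod_{i\neq j,k}\partial_{\pi(i)}u_i .$$

Multiply by $\operatorname{sgn}\pi$ and sum over $\pi$. The first terms add up to $\det Du-\det Dv$, by the permutation formula for determinants. For each $j\neq k$, exchanging the values $\pi(j)$ and $\pi(k)$ reverses $\operatorname{sgn}\pi$ and leaves the $j$-th summand unchanged, since mixed partial derivatives commute. These summands therefore cancel in pairs, and

$$\det Du-\det Dv=\sum_\pi(\operatorname{sgn}\pi)\,\partial_{\pi(k)}F_\pi . \tag{3}$$

Now fix $\pi$ and let $l=\pi(k)$. The function $F_\pi$ vanishes on the two faces $x_l=0$ and $x_l=1$ of $Q$:

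- If $l=k$, the factor $w$ vanishes there.
- If $l\neq k$, then $F_\pi$ contains the factor $\partial_{\pi(l)}u_l$. As $\pi(l)\neq\pi(k)=l$, this is a derivative along the two faces. It vanishes because $u_l$ is constant on each of them.

Integrating first in $x_l$, the fundamental theorem of calculus gives $\int_Q\partial_lF_\pi=0$. Every term on the right of Equation 3 thus has integral zero, so $\int_Q\det Du=\int_Q\det Dv$. $\square$
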